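# Finite Preview and Non-Causal Performance under Amplitude-Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a finite disturbance preview is worth exactly as much as knowledge of the entire future. The plant is discrete-time, linear and time-invariant, the disturbance takes values in a polytope, and performance is the worst-case average quadratic cost. We call the plant *locked* if its worst-case stationary disturbances are periodic and departures from periodicity lower the non-causal cost at a definite rate. For every locked plant, an explicit linear controller with finite preview attains the non-causal cost. For almost every plant with positive definite weights, we prove the converse, even for nonlinear, time-varying controllers. For these plants the gap to the non-causal cost is eventually zero, or is smaller than the optimal regret by an unbounded but subexponential factor, or is comparable to the optimal regret. The last case occurs exactly when some worst-case disturbance has positive entropy. Locking survives small changes of the plant data, and it can always be produced by an arbitrarily small change of the cost that adds states. In a first-order tracking problem, finite preview suffices for almost every position of the reference interval and fails for uncountably many.

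## I. INTRODUCTION

This paper treats preview control of discrete-time, linear time-invariant (LTI) systems whose disturbances are persistent and limited in amplitude. Wind ahead of a turbine, road height ahead of a vehicle and commanded references are all of this kind. A longer preview needs a better sensor. A designer therefore wants to know whether some finite preview already gives the worst-case performance of the optimal non-causal controller.

Liu and Seiler [1] consider finite-energy disturbances. They prove that the $H_\infty$ performance gap and the optimal regret both vanish as the preview length $p$ grows, and they observe that the regret bounds the gap. Regret against the non-causal controller is also studied in [2], [3]. Exponentially decaying bounds for predictive controllers appear in [4], [5].

In some problems the limit is reached at a finite $p$. This is known for $H_\infty$ fixed-lag smoothing [6], a one-state problem with rate limits [7], and certain safety problems [8]. For bounded disturbances and quadratic costs, the closest work is that of Yu et al. [4]. They bound the gap exponentially and solve a scalar example in which a nonlinear policy with one prediction attains the non-causal cost. A finite-horizon problem with stagewise bounds is treated in [9]. These results do not determine which plants reach the limit under an amplitude bound.

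We answer this question for almost every plant, when the disturbance lies in a polytope. There are four results.

1. If the plant is locked (Definition 1), then extending a long enough preview periodically gives a linear controller that attains the non-causal cost (Theorem 2).
2. If the plant has a closed-loop mode outside an explicit exceptional set, then locking is also necessary, for controllers of any kind. Without locking, an entropy governs the size of the gap (Theorem 3). This covers almost every plant with positive definite weights (Corollary 1).
3. Locked plants form an open set. They are dense if states may be added (Theorem 4).
4. In first-order tracking, the set of problems for which no finite preview suffices has measure zero but is uncountable (Theorem 5).

We use a standard lemma of ergodic optimization [10]–[12]. Locking is a form of the Peierls condition of statistical mechanics. Theorem 4 parallels results of Yuan and Hunt [13] and Contreras [14], but uses only quadratic perturbations. One of our exceptional conditions is taken from Hochman's work on self-similar measures [15]. The worst-case disturbances in the tracking problem are the lattice ground states of Hubbard [16] and of Bak and Bruinsma [17]. The contribution here is to show that these objects determine the value of preview.

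## II. PROBLEM FORMULATION

The plant is

$$x(t+1)=Ax(t)+B_dd(t)+B_uu(t),\qquad x(0)=0,$$

with $x(t)\in\mathbb R^{n_x}$ and $d(t)\in\mathcal D$. Here $\mathcal D\subset\mathbb R^{n_d}$ is a compact polytope with nonempty interior and vertex set $\mathcal V$. The cost of a controller $K$ over $T$ steps is

$$J_T(K,d):=\sum_{t=0}^{T-1}x(t)^\top Qx(t)+u(t)^\top Ru(t).$$

The word "plant" will include the weights. Throughout we assume: (i) $Q\succeq0$ and $R\succ0$, (ii) $(A,B_u)$ is stabilizable, and (iii) $(A,Q)$ has no unobservable eigenvalue on the unit circle. The matrix $A$ may be singular.

A *$p$-step preview controller* is any sequence of maps from $d(0),\dots,d(t+p)$ to $u(t)$ that keeps $x$ bounded for each $d$. It may be nonlinear and time-varying. Its information includes $x(t)$, which can be computed from the past.

Let $X$ be the stabilizing solution of the discrete-time algebraic Riccati equation (DARE) for $(A,B_u,Q,R)$, which exists under (i)–(iii) [18]. Define

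$$H:=R+B_u^\top XB_u,\quad K_v:=H^{-1}B_u^\top,\quad K_x:=K_vXA,\quad \tilde A:=A-B_uK_x .$$

Let $\rho<1$ be the spectral radius of $\tilde A$. The optimal non-causal controller $K_{nc}$ is, as in [1],

$$u(t)=-K_xx(t)-K_v\xi(t),\qquad \xi(t):=\sum_{j\ge0}(\tilde A^\top)^jXB_d\,d(t+j).$$

We compare three quantities, where each infimum is over $p$-step preview controllers:

$$\beta_{nc}:=\sup_d\limsup_{T\to\infty}\frac{J_T(K_{nc},d)}T,\qquad \beta_p:=\inf_K\sup_d\limsup_{T\to\infty}\frac{J_T(K,d)}T,$$

$$r_p:=\inf_K\sup_d\limsup_{T\to\infty}\frac{J_T(K,d)-J_T(K_{nc},d)}T .$$

These are the amplitude-bounded counterparts of $\gamma_{nc}^2$, $\gamma_{\infty,p}^2$ and $\gamma_{R,p}^2$ in [1].

Let $\sigma$ be the shift, $(\sigma d)(t)=d(t+1)$, and set

$$N_j:=H^{-1/2}B_u^\top(\tilde A^\top)^jXB_d,\qquad s_p:=\sum_{j>p}\|N_j\|,$$

$$e(t):=H^{1/2}\big(u(t)+K_xx(t)\big)+\sum_{j\ge0}N_jd(t+j),\tag{1}$$

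$$f(d):=2d(0)^\top B_d^\top\xi(0)-d(0)^\top B_d^\top XB_dd(0)-\xi(0)^\top B_uH^{-1}B_u^\top\xi(0).\tag{2}$$

Below, $C$ and $c$ are positive constants that may change between lines, and $\asymp$ means equality up to factors independent of $p$.

**Lemma 1.** *If the state is bounded, then*

$$J_T(K,d)=\sum_{t<T}\big(f(\sigma^td)+|e(t)|^2\big)+O(1),\tag{3}$$

*where the remainder is controlled by the bound on the state. Hence $0\le\beta_p-\beta_{nc}\le r_p$. Moreover, $r_p\asymp s_p^2$, and for each $\alpha\in(\rho,1)$ there is $C$ with $s_{p+k}\le C\alpha^ks_p$ for all $p,k\ge0$.*

The identity (3) is the usual completion of squares. The Appendix contains the proof.

## III. BACKGROUND: WORST-CASE STATIONARY DISTURBANCES

This section collects the facts from ergodic optimization that are used in Section IV.

It is enough to design controllers for vertex-valued disturbances. To see this, fix for each point of $\mathcal D$ a distribution on $\mathcal V$ with that point as its mean. Given $d$, draw independent vertices $\tilde d(t)$ with means $d(t)$, and apply the expected value of the input prescribed for $\tilde d$. This is a deterministic controller with the same preview, and a linear controller is left unchanged. By convexity, any bound on $J_T$ or $|x|$ that is uniform over vertex sequences then holds for all $d$.

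A *law* $\mu$ is a stationary probability measure on $\mathcal V^{\mathbb Z}$. Its entropy rate is $h(\mu)$. A function $F$ on $\mathcal V^{\mathbb Z}$ is *Hölder* if, for some $C$ and $\alpha<1$, we have $|F(d)-F(d')|\le C\alpha^n$ whenever $d$ and $d'$ agree on $[0,n)$. The function $f$ is Hölder.

**Theorem 1** (Mañé lemma [10]–[12]). *If $F$ is Hölder, then there is a Hölder function $\psi$ such that*

$$\max_\mu\mathbb E_\mu F-F+\psi\circ\sigma-\psi\ \ge\ 0 .$$

In particular, $\sum_{t<T}F(\sigma^td)\le T\max_\mu\mathbb E_\mu F+O(1)$, uniformly over vertex sequences. By the ergodic theorem this rate is attained. It follows that

$$\beta_{nc}=\max_\mu\Phi(\mu),\qquad \Phi(\mu):=\mathbb E_\mu f .$$

We call the maximizers *worst-case laws*, and write $h_*$ for the supremum of their entropy rates.

Apply Theorem 1 to $f$, and define

$$g:=\beta_{nc}-f+\psi\circ\sigma-\psi\ge0,\qquad Z:=\{d: g(\sigma^td)=0\text{ for all }t\in\mathbb Z\}.$$

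Then $\mathbb E_\mu g=\beta_{nc}-\Phi(\mu)$, so the worst-case laws are the laws supported on $Z$.

The set $Z$ is a *subshift*, meaning a nonempty closed shift-invariant set. For a subshift $Y$, let $Y_n$ be the set of words of length $n$ that occur in it. The variational principle for entropy [19] gives

$$\lim_{n\to\infty}\tfrac1n\log|Z_n|=h_* .\tag{4}$$

The compact set $\{d:d_{[0,n)}\notin Z_n\}$ is covered by the open sets $\{g\circ\sigma^t>0\}$. Hence there are constants $C_n,t_n$ with

$$\mathbf 1\{d_{[0,n)}\notin Z_n\}\le C_n\sum_{|t|\le t_n}g(\sigma^td).\tag{5}$$

## IV. MAIN RESULTS

We begin with the condition under which finite preview suffices.

**Definition 1.** The plant is *locked* on $\mathcal D$, with period $m\ge1$ and margin $c_0>0$, if every law satisfies

$$\Phi(\mu)\le\beta_{nc}-c_0\,\mathbb E_\mu|d(0)-d(m)|^2 .\tag{6}$$

For $p\ge m-1$, let $K_{p,m}$ be the controller that acts like $K_{nc}$, assuming that the last $m$ previewed samples repeat forever:

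$$\begin{aligned}u(t)={}&-K_xx(t)-K_v\sum_{j=0}^p(\tilde A^\top)^jXB_d\,d(t+j)\\&-K_v\big(I-(\tilde A^\top)^m\big)^{-1}\sum_{j=p-m+1}^p(\tilde A^\top)^{j+m}XB_d\,d(t+j).\end{aligned}$$

The first line is the $H_2$ preview controller used in [1]. The second line changes only its last $m$ gains.

**Theorem 2.** *Let the plant be locked with period $m$ and margin $c_0$, and set $M_j:=\sum_{k\ge0}N_{j+km}$. Suppose that $p\ge m-1$ and $\sum_{j>p}\|M_j\|\le\sqrt{c_0}$, which holds for all large $p$. Then the worst-case average cost of $K_{p,m}$ is $\beta_{nc}$, so $\beta_p=\beta_{nc}$. Its average regret is at most $Cr_p$, with $C$ independent of $p$.*

*Proof.* The difference between $d(t+j)$ and its periodic extrapolation telescopes in steps of $m$. Substituting in (1) gives

$$e(t)=\sum_{j>p}M_j\big(d(t+j)-d(t+j-m)\big).$$

By Minkowski's inequality, $\mathbb E_\mu|e(0)|^2\le c_0\mathbb E_\mu|d(0)-d(m)|^2$ for every law. Thus (6) gives $\mathbb E_\mu[f+|e(0)|^2]\le\beta_{nc}$.

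Apply Theorem 1 to the Hölder function $f+|e(0)|^2$. By (3), $J_T\le T\beta_{nc}+O(1)$ uniformly over vertex sequences, and hence for all $d$. Finally, $|e(t)|\le C\sum_{k\ge0}s_{p+km}\le Cs_p$, so the regret bound follows from Lemma 1. ∎

For the converse, we must show that uncertainty about the future disturbance forces uncertainty about the optimal input. This needs a hypothesis, because different futures can produce the same $\xi$.

A *mode* is a pair $(\lambda,b)$ with

$$\tilde Aq=\lambda q,\qquad \lambda\ne0,\qquad b=q^\top XB_d,$$

where $q$ is a nonzero complex vector in the controllable subspace of $(\tilde A,B_u)$.

**Definition 2.** Let $0<|\lambda|<1$, let $b$ be a complex row vector, and put $\mathcal F:=\{b(v-v'):v,v'\in\mathcal V\}$. The pair $(\lambda,b)$ is *exceptional* if one of the following holds.

- **(E1)** $b$ takes the same value at two distinct vertices.
- **(E2)** $\sum_{j\ge0}\delta_j\lambda^j=0$ for some sequence in $\mathcal F$ that has $\delta_0\ne0$ and only $e^{o(n)}$ distinct words of length $n$.
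- **(E3)** $\Delta_n^{1/n}\to0$, where $\Delta_n:=\min\{|\sum_{j<n}\delta_j\lambda^j|:\delta_j\in\mathcal F,\ \delta_0\neq0\}$.

Condition (E3) is the failure of exponential separation in the sense of [15].

**Lemma 2.**

*(a) If $b$ separates the vertices, then the $\lambda$ for which $(\lambda,b)$ is exceptional form a set of Hausdorff dimension zero. If $n_d=1$, this set contains no $\lambda$ with $|\lambda|<1/2$.*

*(b) Fix $\mathcal D$, $B_u\ne0$, $Q\succ0$ and $R\succ0$. For Lebesgue-almost every $(A,B_d)$, assumptions (i)–(iii) hold, $\tilde A$ has distinct nonzero eigenvalues, and each of them gives a non-exceptional mode.*

For a mode $(\lambda,b)$ and a law $\mu$, define

$$\zeta(d):=\sum_{j\ge0}\lambda^jb\,d(j),\qquad V(\mu):=\mathbb E_\mu\big|\zeta-\mathbb E_\mu[\zeta\mid d(t),\,t<0]\big|^2 .$$

**Lemma 3.** *For each mode there is $\kappa>0$, independent of $\mathcal D$, such that for all $p$ and $\mu$,*

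$$\beta_p\ge\Phi(\mu)+\kappa|\lambda|^{2p}V(\mu).\tag{7}$$

Lemmas 2 and 3 are proved in the Appendix. The next lemma shows that a non-exceptional mode detects positive entropy, even when $|\lambda|$ is close to one and $\zeta$ is far from injective.

**Lemma 4.** *If $(\lambda,b)$ is non-exceptional and $h(\mu)>0$, then $V(\mu)>0$.*

*Proof.* Suppose $V(\mu)=0$, so that $\zeta$ is almost surely a function of the past. Write $\operatorname{Ent}$ for Shannon entropy and $I$ for mutual information. Let $[\zeta]_k$ be the cell that contains $\zeta$ in a square grid of mesh $|\lambda|^k$. Given $d_{[0,k)}$, this cell has a bounded number of possible values. Therefore

$$\begin{aligned}\operatorname{Ent}([\zeta]_k)&\le I([\zeta]_k;d_{[0,k)})+C\le I(d_{(-\infty,0)};d_{[0,k)})+C\\&=\operatorname{Ent}(d_{[0,k)})-kh(\mu)+C=o(k).\end{aligned}\tag{8}$$

Since (E3) fails, there is an integer $k_0$ such that $3|\lambda|^{k_0n}<|\lambda|^n\Delta_n$ for infinitely many $n$. Consider such an $n$ and the identity

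$$\sum_{j<n}\lambda^jb\,d(j)=\zeta(d)-\lambda^n\zeta(\sigma^nd).$$

Since (E1) fails, distinct words $d_{[0,n)}$ give left sides that are at least $|\lambda|^n\Delta_n$ apart. The two cells $[\zeta]_{k_0n}$ and $[\zeta\circ\sigma^n]_{k_0n}$ therefore determine the word. By stationarity and (8),

$$nh(\mu)\le\operatorname{Ent}(d_{[0,n)})\le2\operatorname{Ent}([\zeta]_{k_0n})=o(n).$$

Hence $h(\mu)=0$. ∎

If $h_*=0$, every worst-case law is perfectly predictable, and (7) must be applied to other laws. We build them from the Rauzy graphs $\mathcal G_n(Y)$ of a subshift $Y$. The nodes of $\mathcal G_n(Y)$ are the words in $Y_n$. Each word in $Y_{n+1}$ is an edge from its prefix to its suffix. The graph *branches* if some node has two outgoing edges that both lie on cycles.

**Lemma 5.**

*(a) If $\mathcal G_n(Z)$ does not branch for some $n$, then the plant is locked.*

*(b) Fix a mode $(\lambda,b)$. Let $Y\subset Z$ be a subshift with $|Y_n|=e^{o(n)}$, all of whose graphs branch. Suppose that $\zeta(d)\ne\zeta(d')$ whenever $d,d'\in Y$ agree for $t<0$ and differ at $t=0$. Then $\beta_p-\beta_{nc}\ge|\lambda|^{2p}e^{-o(p)}$.*

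The proof is in the Appendix. We can now state the main theorem.

**Theorem 3.** *Suppose the plant has a non-exceptional mode $(\lambda,b)$. Then exactly one of the following holds.*

1. *The plant is locked, and $\beta_p=\beta_{nc}$ for all large $p$.*
2. *The plant is not locked, $h_*=0$, and*
$$|\lambda|^{2p}e^{-o(p)}\le\beta_p-\beta_{nc}=o(r_p).$$
3. *$h_*>0$, and $c|\lambda|^{2p}\le\beta_p-\beta_{nc}\le r_p$ for all $p$.*

*In particular, if any finite-preview controller attains $\beta_{nc}$, then so does one of the linear controllers $K_{p,m}$.*

*Proof.* The worst-case laws of a locked plant are periodic, so the three cases are disjoint. Case 1 is Theorem 2. In case 3, apply Lemmas 3 and 4 to a worst-case law with positive entropy.

In case 2, every $\mathcal G_n(Z)$ branches by Lemma 5(a), and $|Z_n|=e^{o(n)}$ by (4). Let $d,d'\in Z$ differ at $t=0$. The sequence $\delta_j=b(d(j)-d'(j))$ has $\delta_0\neq0$ and at most $|Z_n|^2$ words of length $n$. Since (E2) fails, $\zeta(d)\neq\zeta(d')$. Lemma 5(b) now gives the lower bound.

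For the upper bound, fix $\epsilon>0$ and $\alpha\in(\rho,1)$. Choose $k$ with $\alpha^{2k}\le\epsilon$, and then $n$ with $k\log_2|Z_n|+k\le\epsilon n$. Divide time into blocks of length $n$, and consider a vertex-valued disturbance.

Having seen $d$ up to time $t'=t+p$, the controller guesses the next $k$ samples. It lists the words of $Z_n$ that match the current block up to $t'$, and selects their most frequent continuation of length $k$. If the list is empty, or $t'+k$ lies outside the block, it guesses arbitrary vertices. It then applies the formula for $K_{nc}$, using the guess and omitting all later samples. By Lemma 1,

$$|e(t)|^2\le C\epsilon s_p^2\ \text{ if the guess is right},\qquad |e(t)|^2\le Cs_p^2\ \text{ always},$$

where $C$ does not depend on $\epsilon,k,n,p$.

Suppose the block belongs to $Z_n$. A wrong guess made from the list reduces the list by at least half within $k$ steps. Counting each residue class modulo $k$ separately, the block has at most $k\log_2|Z_n|+k\le\epsilon n$ wrong guesses. The blocks outside $Z_n$ are counted by (5). Thus, for a constant $C'_n$ independent of $p$,

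$$\sum_{t<T}|e(t)|^2\le C\epsilon s_p^2T+C_n's_p^2\sum_{t<T}g(\sigma^td)+O(1).$$

Take $p$ so large that $C'_ns_p^2\le1$. Then (3) and the definition of $g$ give $J_T\le(\beta_{nc}+C\epsilon s_p^2)T+O(1)$, uniformly over vertex sequences. This extends to all $d$ as in Section III. Since $r_p\asymp s_p^2$, the upper bound follows.

Finally, $\beta_p$ is nonincreasing, so in cases 2 and 3 it exceeds $\beta_{nc}$ for every $p$. ∎

**Corollary 1.** *Fix $\mathcal D$, $B_u\ne0$, $Q\succ0$ and $R\succ0$. For almost every $(A,B_d)$ we have $r_p\asymp\rho^{2p}$, and the gap behaves as follows.*

| Plant | Ratio $(\beta_p-\beta_{nc})/r_p$ |
|---|---|
| Locked | Zero for all large $p$ |
| Not locked, $h_*=0$ | Positive, and tends to zero more slowly than every exponential |
| $h_*>0$ | Bounded away from zero |

*Proof.* By Lemma 2(b), $\tilde A$ is diagonalizable and there is a non-exceptional mode with $|\lambda|=\rho$. The first fact gives $s_p\le C\rho^p$. The second gives $s_p\ge c\rho^p$, by identity (13) in the Appendix. Apply Lemma 1 and Theorem 3. ∎

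The next result describes how common the first case is.

**Theorem 4.** *Fix $\mathcal D$.*

*(a) Among plants of given dimensions that satisfy (i)–(iii), the locked ones form an open set.*

*(b) Given any such plant and $\epsilon>0$, append a delay line and add $\epsilon|d(t-1)+d(t-1-m)|^2$ to the stage cost. For every sufficiently large $m$, the resulting plant is locked with period $m$.*

*Proof.* Let $\hat d$ be the $m$-periodic extension of $d_{[0,m)}$, and let $\tau$ be the first $t\ge0$ with $d(t)\ne d(t+m)$. Then $d$ and $\hat d$ agree on $[0,m+\tau)$. For a function $F$ with Hölder constants $C_F,\alpha$, write $\bar F:=\frac1m\sum_{t<m}F\circ\sigma^t$. We have

$$|\bar F(d)-\bar F(\hat d)|\le C_F\alpha^\tau,\qquad \mu(\tau=j)\le\pi:=\mu\{d(0)\ne d(m)\}\quad(j<\infty).\tag{9}$$

Also, $\pi$ is comparable to $\mathbb E_\mu|d(0)-d(m)|^2$, with constants that depend only on $\mathcal V$.

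(a) Locking gives $\Phi(\mu)\le\beta_{nc}-c\pi$, while (9) gives $\Phi(\mu)\le\mathbb E_\mu\bar f(\hat d)+C\pi$. Combining these with a small fixed weight $\theta>0$ yields

$$\Phi(\mu)\le\mathbb E_\mu\big[(1-\theta)\beta_{nc}+\theta\bar f(\hat d)\big]-\tfrac c2\pi .$$

The solution $X$ depends continuously on the data. A nearby plant therefore has $f'=f+\phi$, where $\phi$ has small supremum and small Hölder constant for a fixed $\alpha>\rho$. By (9),

$$\mathbb E_\mu f'\le\mathbb E_\mu\big[(1-\theta)\beta_{nc}+\theta\bar f(\hat d)+\bar\phi(\hat d)\big]-\tfrac c4\pi .$$

There are finitely many $\hat d$, and locking implies that $\max\bar f(\hat d)=\beta_{nc}$. For small $\phi$, the bracket is thus largest at some $\hat d$ with $\bar f(\hat d)=\beta_{nc}$. There it equals $\overline{f'}(\hat d)$, which is at most the non-causal cost of the new plant. Hence that plant is locked.

(b) The added term does not depend on $u$, and it leaves $K_{nc}$ unchanged. With $f_1:=f+4\epsilon|d(0)|^2$, the new mean cost is

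$$\Phi'(\mu)=\mathbb E_\mu f_1-\epsilon\,\mathbb E_\mu|d(0)-d(m)|^2 .$$

Let $\beta':=\max_\mu\mathbb E_\mu f_1$, and let $g_1\ge0$ be the expression in Theorem 1 for $F=f_1$. Neither depends on $m$. Let $\eta_m$ be the minimum of $\bar g_1$ over $m$-periodic vertex sequences. Repeating a word from an orbit on which $g_1$ vanishes shows that $\eta_m\le C/m$. Since $g_1\ge0$, (9) gives

$$\mathbb E_\mu g_1\ge\mathbb E_\mu(\eta_m-C\alpha^\tau)_+\ge\eta_m-\pi\sum_{j\ge0}\min\{\eta_m,C\alpha^j\}.$$

The last sum tends to zero as $m\to\infty$. For large $m$ we obtain

$$\Phi'(\mu)\le\beta'-\eta_m-\tfrac\epsilon2\,\mathbb E_\mu|d(0)-d(m)|^2 .$$

A periodic orbit attains $\beta'-\eta_m$, so this is (6). ∎

## V. EXAMPLE

This section shows that all three cases occur in plants of order at most two.

First consider the regulator $x(t+1)=ax(t)+u(t)+d(t)$ with $a>0$. Here $\rho=aR/H$, and (2) gives

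$$\Phi(\mu)=\frac{QR}H\,\mathbb E_\mu\Big(\sum_{j\ge0}\rho^jd(j)\Big)^2=\frac{QR}H\Big[\frac{\mathbb E_\mu d(0)^2}{(1-\rho)^2}-\sum_{k\ge1}\frac{\rho^k\,\mathbb E_\mu|d(0)-d(k)|^2}{1-\rho^2}\Big].$$

If $Q>0$, the plant is locked with period one on every interval. Holding the last previewed value is therefore exactly optimal for large $p$. If $Q=0$ and $a=3$, then $\rho=1/3$ and every law is worst-case. This is case 3 of Theorem 3.

Next consider tracking a reference that lies in $\mathcal D=[\ell,\ell+1]$:

$$x_1(t+1)=ax_1(t)+u(t),\qquad x_2(t+1)=d(t),\tag{10}$$

with stage cost $(x_1-x_2)^2+Ru^2$.

**Theorem 5.** *Fix any $a\in(0,1)$ and $R>0$ in (10). For almost every $\ell$ the plant is locked. For each irrational $\theta\in(0,1)$ there is a distinct value $\ell_\theta$ at which no finite preview attains $\beta_{nc}$, and*

$$\rho^{2p}e^{-o(p)}\le\beta_p-\beta_{nc}=o(\rho^{2p}).$$

*The least sufficient preview tends to infinity as $\ell\to\ell_\theta$.*

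*Proof.* Let $P>0$ solve $P=1+a^2RP/(R+P)$. Then

$$X=\begin{bmatrix}P&-1\\-1&1\end{bmatrix},\quad H=R+P,\quad\tilde A=\operatorname{diag}(\rho,0),\quad\rho=\frac{aR}H .$$

Thus $(\rho,-1)$ is a mode, $r_p\asymp\rho^{2p}$, and $f(d)=d(0)^2-H^{-1}\big(\sum_j\rho^jd(j)\big)^2$. Write $d=\ell+z$ with $z(t)\in\{0,1\}$. Put

$$w_1:=\frac1{H(1-\rho^2)},\qquad w_0:=1-\frac1{H(1-\rho)^2}=\frac{R(1-a)^2}{1+R(1-a)^2}>0 .$$

Expanding the square gives

$$\Phi(\mu)=w_0\ell^2+2w_1\Big[\chi\,\mathbb E_\mu z(0)-\sum_{j\ge1}\rho^j\,\mathbb E_\mu z(0)z(j)\Big],\qquad\chi:=\frac{2w_0\ell+1-w_1}{2w_1}.$$

The parameter $\chi$ is an increasing affine function of $\ell$.

*Worst-case laws.* We use the convexity argument of [16], [17]. When $z(0)=1$, let $G_k$ be the distance to the $k$th following one. Kac's return-time formula gives $\mathbb E_\mu[z(0)G_k]=k\,\mu(z\not\equiv0)$.

Let $\varphi$ be the piecewise linear interpolant of $j\mapsto\rho^j$. Fix $\theta\in(0,1]$, choose a supporting line $L_k(y)=c_k-c_k'y$ to $\varphi$ at $k/\theta$ for each $k\ge1$, and take $\chi=\sum_kc_k$. The bracket above then equals $\sum_kkc_k'-D(\mu)$, where

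$$D(\mu):=\sum_k\mathbb E_\mu\big[z(0)(\varphi-L_k)(G_k)\big]+\mu(z\equiv0)\sum_kkc_k'\ \ge0 .$$

The rotation sequences

$$z(t)=\lfloor(t+1)\theta+\omega\rfloor-\lfloor t\theta+\omega\rfloor\tag{11}$$

have $G_k\in\{\lfloor k/\theta\rfloor,\lceil k/\theta\rceil\}$. With $\omega$ uniform on $[0,1)$, they give a law with $D=0$. Hence $\beta_{nc}-\Phi=2w_1D$.

*Rational $\theta$.* Let $\theta=l/m\in(0,1)$. The supporting line is not unique when $k/\theta$ is an integer, so $\chi$ ranges over an interval $I_\theta$. For $\chi$ in its interior, we can choose the lines so that $L_l$ touches $\varphi$ only at $m$. Then

$$D(\mu)\ge c\,\mu\{z(0)=1,\ z(m)=0\}=\tfrac c2\,\mathbb E_\mu|d(0)-d(m)|^2,$$

and the plant is locked.

Each $c_k$ is a nondecreasing step function of $\theta$ that tends to zero as $\theta\to0$, and the sum converges uniformly. The intervals $I_\theta$ are the jumps of this sum. They therefore cover almost all of $[0,\chi_1]$, where $\chi_1$ is its limit as $\theta\uparrow1$. The constant sequence $z\equiv0$ is worst-case at $\chi=0$, and $z\equiv1$ is worst-case at $\chi=\chi_1$. Outside $[0,\chi_1]$, the term linear in $\chi$ then gives (6) with $m=1$. This proves the first claim.

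*Irrational $\theta$.* The lines are unique, and $\ell_\theta$ is determined by

$$\chi=\sum_{k\ge1}\rho^{\lfloor k/\theta\rfloor}\big(1+(1-\rho)\lfloor k/\theta\rfloor\big),$$

which is strictly increasing in $\theta$. Let $Y$ be the Sturmian subshift, consisting of the sequences (11) and their versions with ceilings. We use the following standard facts [20, Ch. 2]:

- $Y$ is minimal, and $|Y_n|=n+1$.
- The past of a sequence determines $\omega$ modulo one.
- The floor and ceiling versions for a given $\omega$ either coincide or differ by exchanging one adjacent pair $01$ and $10$.

If $D(\mu)=0$, then the positions $t_i$ of the ones almost surely satisfy $|t_j-t_i-(j-i)/\theta|<1$ for all $i,j$. The numbers $t_i-i/\theta$ then lie in a half-open interval of length one, so $z\in Y$. Thus $h_*=0$, and $Y\subset Z$ by minimality.

Each $\mathcal G_n(Y)$ is strongly connected and has more edges than nodes, so it branches. Two sequences in $Y$ that first differ at $t=0$ have $|\zeta-\zeta'|=1-\rho\neq0$. Lemma 5(b) gives the lower bound. The upper bound follows from the proof of Theorem 3, where that part used only $h_*=0$.

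Finally, for each large $p$, the proof of Lemma 5(b) supplies a law of $z$ for which the right side of (7) exceeds $\beta_{nc}$ at $\ell_\theta$. Both quantities are continuous in $\ell$, so $\beta_p>\beta_{nc}$ on a neighborhood of $\ell_\theta$. ∎

## VI. CONCLUSIONS

For polytopic disturbances and almost every plant with positive definite weights, finite preview attains the non-causal worst-case cost exactly when the plant is locked. A linear controller that extends the preview periodically is then optimal among all controllers. Otherwise the gap has the same exponential rate as the regret, and the two are comparable exactly when some worst-case law has positive entropy.

We have not classified plants whose modes are all exceptional, and we have not treated curved disturbance sets. The density result also raises the order of the plant. Whether almost every plant of a fixed order is locked remains open.

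## APPENDIX

### A. Proofs of Lemmas 1 and 3

*Proof of Lemma 1.* Put $w=u+K_xx$ and $y=\tilde Ax+B_uw$, so that $x(t+1)=y(t)+B_dd(t)$. The DARE gives

$$x^\top Qx+u^\top Ru+y^\top Xy-x^\top Xx=w^\top Hw .$$

Let $S(t):=x(t)^\top Xx(t)+2x(t)^\top\tilde A^\top\xi(t)$. Using $\xi(t)=XB_dd(t)+\tilde A^\top\xi(t+1)$, we obtain

$$x(t)^\top Qx(t)+u(t)^\top Ru(t)+S(t+1)-S(t)=|e(t)|^2+f(\sigma^td).$$

Summing proves (3). Since $e=0$ for $K_{nc}$, it follows that $0\le\beta_p-\beta_{nc}\le r_p$.

By the Cayley–Hamilton theorem, the tails $(N_{p+1+j})_{j\ge0}$ span a finite-dimensional space on which the shift has spectral radius at most $\rho$. Hence $s_{p+k}\le C\alpha^ks_p$. Equivalence of norms on this space gives $s_p^2\asymp\sum_{j>p}\|N_j\|^2$. Truncating $\xi$ after $p$ steps shows that $r_p\le Cs_p^2$.

For lower bounds, fix a controller. In (1), replace $H^{1/2}w(t)$ by its projection onto a fixed ball that contains all values of $-\sum_jN_jd(t+j)$. The resulting signal $\tilde e$ is uniformly bounded and satisfies $|\tilde e|\le|e|$. Its first term still depends only on $d(0),\dots,d(t+p)$. For any law, the reverse Fatou lemma gives

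$$\sup_d\limsup_T\frac{J_T(K,d)}T\ge\Phi(\mu)+\limsup_T\frac1T\sum_{t<T}\mathbb E_\mu|\tilde e(t)|^2 .\tag{12}$$

In the same way, the last term alone is a lower bound on the regret.

Take independent uniform vertices. Their covariance is positive definite, because $\mathcal D$ has nonempty interior. Then $\mathbb E|\tilde e(t)|^2\ge c\sum_{j>p}\|N_j\|^2$, so $r_p\ge cs_p^2$. ∎

*Proof of Lemma 3.* Since $q$ lies in the controllable subspace, $q=\sum_{i<n_x}\tilde A^iB_uH^{-1/2}a_i$ for some vectors $a_i$. Therefore

$$\lambda^jb=\sum_{i<n_x}a_i^\top N_{i+j}\qquad(j\ge0).\tag{13}$$

For $t\ge n_x$, it follows that $\sum_ia_i^\top\tilde e(t-i)$ equals $\lambda^{p+1}\zeta(\sigma^{t+p+1}d)$ plus a function of $d(0),\dots,d(t+p)$. Its mean square is at least $|\lambda|^{2p+2}V(\mu)$. By Cauchy–Schwarz,

$$|\lambda|^{2p+2}V(\mu)\le\Big(\sum_i|a_i|^2\Big)\sum_i\mathbb E_\mu|\tilde e(t-i)|^2 .$$

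Average over $t$ and apply (12). ∎

### B. Proof of Lemma 2

(a) Fix $r<r'<r''<1$. Consider series $\delta(z)=\sum_j\delta_jz^j$ with $\delta_j\in\mathcal F$ and $\delta_0\ne0$. They are uniformly bounded on $|z|\le r''$, and $|\delta(0)|$ is uniformly bounded below. By Jensen's formula, each has at most $k$ zeros in $|z|\le r'$, for some fixed $k\ge1$.

Divide $\delta$ by the Blaschke factors of these zeros for the disc of radius $r''$. The quotient obeys the same upper bound and the same lower bound at the origin, and it has no zero in $|z|\le r'$. Harnack's inequality bounds it below uniformly on $|z|\le r$. Hence, for all small $\eta$,

$$\{|z|\le r:|\delta(z)|\le\eta\}\text{ is covered by }k\text{ discs of radius }C\eta^{1/k}.\tag{14}$$

Suppose $|\lambda|\le r$ satisfies (E3), and fix $M>0$. For all large $n$, one of at most $|\mathcal F|^n$ polynomials has modulus at most $e^{-Mn}$ at $\lambda$. By (14), such $\lambda$ form a set of dimension at most $k\log|\mathcal F|/M$. Let $M\to\infty$.

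For (E2), fix $\epsilon>0$. The sequence $\delta$ is a concatenation of words of some length $l$, taken from a list of at most $e^{\epsilon l}$ words. There are countably many such lists. For a given list and $n$ a multiple of $l$, there are at most $e^{\epsilon n}$ prefixes of length $n$. One of the corresponding polynomials has modulus at most $Cr^n$ at $\lambda$. By (14), the dimension is at most $k\epsilon/\log(1/r)$. Let $\epsilon\to0$, and then take a union over a sequence $r\uparrow1$.

If $n_d=1$, then $\mathcal F$ is a nonzero multiple of $\{0,\pm1\}$. For $|\lambda|<1/2$, every such series satisfies $|\delta(\lambda)|\ge|\delta_0|(1-2|\lambda|)/(1-|\lambda|)$. This excludes both (E2) and (E3).

(b) The matrices $A$ for which $(A,B_u)$ is stabilizable form an open set that is star-shaped about $0$. Almost every $A$ makes the pair controllable. On this open set $X$ is real analytic, by the implicit function theorem, and

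$$\tilde A=(I+B_uR^{-1}B_u^\top X)^{-1}A .$$

The derivative of $A\mapsto\tilde A$ is invertible at $A=0$. By analyticity it is invertible almost everywhere, so preimages of null sets under this map are null.

The exceptional pairs form a projection of a Borel set, and hence a measurable set. Almost every row $b$ separates the vertices. By (a) and Fubini's theorem, for almost every real $\lambda$, almost every real $b$ gives a non-exceptional pair. The same holds for complex $\lambda$ and $b$.

A simple eigenvalue of a real matrix is locally a submersion onto $\mathbb R$ if it is real, and onto $\mathbb C$ otherwise. Thus, for almost every $A$, the eigenvalues of $\tilde A$ are simple, nonzero and outside the two excluded null sets of $\lambda$.

Fix such an $A$ with $(A,B_u)$ controllable. Since $X\succ0$, the map $B_d\mapsto q^\top XB_d$ is onto the real rows when $\lambda$ and $q$ are real. It is onto the complex rows when $\lambda$ is not real, because $\operatorname{Re}q$ and $\operatorname{Im}q$ are then independent. Hence almost every $B_d$ makes all modes non-exceptional. ∎

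### C. Proof of Lemma 5

(a) The edges of $\mathcal G_n(Z)$ that lie on cycles form disjoint simple cycles. Let $m$ be a common multiple of their lengths. Call a time $t$ *illegal* if $d_{[t,t+n]}\notin Z_{n+1}$. Call it *transient* if this word is an edge that lies on no cycle.

Between consecutive illegal times, $d$ follows a walk in the graph, so it uses each transient edge at most once. Averaging over long intervals gives

$$\mu(0\text{ is transient})\le|Z_{n+1}|\,\mu(0\text{ is illegal}).$$

If none of the times $0,\dots,m$ is illegal or transient, then the walk stays on one cycle, and $d(0)=d(m)$. By (5),

$$\mu\{d(0)\ne d(m)\}\le(m+1)(|Z_{n+1}|+1)\,\mu(0\text{ is illegal})\le C\,\mathbb E_\mu g .$$

Since $\mathbb E_\mu g=\beta_{nc}-\Phi(\mu)$, this proves (6).

(b) At a branching node of $\mathcal G_n(Y)$ there are two closed walks of length at most $|Y_n|$ with different first edges. Let $U$ and $U'$ be the words that they append. The words $W=(UU')^n$ and $W'=(U'U)^n$ have different first letters and a common length $L$, with $n\le L\le2n|Y_n|$.

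Define $\mu_n$ by concatenating independent fair choices of $W$ and $W'$, with a uniform phase. Every concatenation follows a walk in $\mathcal G_n(Y)$, so all its words of length $n$ belong to $Y_n$. The Hölder function $g$ vanishes on $Y$. Therefore, for some $\alpha<1$,

$$\beta_{nc}-\Phi(\mu_n)=\mathbb E_{\mu_n}g\le C\alpha^n .$$

With probability $1/L$, a new block begins at time zero. Revealing the phase and all other blocks can only decrease the prediction error, so

$$V(\mu_n)\ge\frac{|\varepsilon_n|^2}{4L},\qquad\varepsilon_n:=\sum_{j<L}\lambda^jb\,(W_j-W_j').$$

We claim that $\liminf|\varepsilon_n|>0$. Otherwise, consider a subsequence along which $\varepsilon_n\to0$. For each $n$, take two concatenations that differ only in the block beginning at time zero. A further subsequence of these pairs converges to a pair in $Y$. The two limits agree for $t<0$, differ at $t=0$, and have the same value of $\zeta$. This contradicts the hypothesis.

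Lemma 3 now gives, for all large $n$ and all $p$,

$$\beta_p-\beta_{nc}\ge\frac{c|\lambda|^{2p}}{n|Y_n|}-C\alpha^n .$$

Choose an integer $k$ with $\alpha^k<|\lambda|^3$, and set $n=kp$. Since $n|Y_n|=e^{o(p)}$, the first term dominates for large $p$, and the bound follows. ∎
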